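# The Remainder in the Panter–Dite Formula for Optimal Scalar Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C(f,k)$ be the least mean-squared error of a $k$-level quantizer for a density $f$, and let $C=\int f^{1/3}$. For compactly supported log-concave densities obeying a boundary lower bound, Baghal [1] bounded $\mathcal C(f,k)$ by $C^3/(12k^2)$ plus a positive remainder. We determine the true remainder up to absolute constants. For every log-concave density on the line and every $k\ge1$,

$$\frac{C^3}{12k^2}-A\,G_k(f)\;\le\;\mathcal C(f,k)\;\le\;\frac{C^3}{12k^2}-\frac19\,G_k(f),$$

where $A$ is an absolute constant and $G_k(f)$ is an explicit integral, positive unless $f$ is uniform. Under a regular-variation condition at the endpoints, which covers the Gaussian and the log-concave Beta laws, we find the exact coefficient of $k^{-3}$. For densities with $f^{-1/p}$ convex, we find the best constant $B$ for which $\mathcal C(f,k)\le BC^3/k^2$ holds at all $k$. For the coordinate density of TurboQuant in any dimension $d\ge3$, we obtain $d\,\mathcal C(f,k)\le\frac{\sqrt3\pi}{2}(k+0.618)^{-2}$ for all $k$.

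## 1 Background

The *Lloyd–Max problem* for a density $f$ asks for

$$\mathcal C(f,k):=\inf_{c_1,\dots,c_k}\int\min_i|x-c_i|^2f(x)\,dx. \tag{1}$$

Equivalently, one cuts the line into $k$ intervals, called *cells*, and represents each by its centroid. Throughout, $f$ is positive on an interval $(a,b)$, possibly unbounded, and zero elsewhere, and $C=\int f^{1/3}$.

The *Panter–Dite formula* $\mathcal C(f,k)\sim C^3/(12k^2)$ [3] holds as $k\to\infty$ under a moment condition [4]. The analysis of TurboQuant [2] uses it at finite $k$. To support this use, Baghal [1] proved

$$\mathcal C(f,k)\le\frac{C^3}{12k^2}+\frac{\max f}{6}\left(\frac{C(3+\beta)}{3\ell^{1/3}k}\right)^{9/(3+\beta)} \tag{2}$$

for compactly supported log-concave $f$ with $f\ge\ell(x-a)^\beta$ to the left of the mode and $f\ge\ell(b-x)^\beta$ to its right. The last term is $o(k^{-2})$ only when $\beta<3/2$.

Other close results concern special cases. For $k=1$ and symmetric log-concave $f$, the bound $\mathcal C(f,1)\le C^3/12$ is contained in the moment–entropy inequalities of Madiman, Nayar and Tkocz [5]. Fort and Pagès [6] analyze the optimal quantizers of exponential and pure power laws by recursions, and the recursion in Section 3 is of their kind.

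Our method is guided by affine geometry. If $F''=f$, the distortion of a bounded cell is twice the area between the graph of $F$ and its two end tangents. The variable $s$ used below is the affine arc length of this graph, and $-q$ is its affine curvature. For smooth closed convex curves of positive curvature, Ludwig [7] showed that affine curvature governs the second term, of order $k^{-4}$, in polygonal approximation. Howard [8] proves area comparison theorems under bounds on affine curvature. Our proofs do not use these results.

## 2 A Two-Sided Bound

Let $f=e^{-U}$ be log-concave, so that $dU'$ is a nonnegative measure on $(a,b)$. As in [1], let $a=b_0<\dots<b_k=b$ be the partition into cells of equal $f^{1/3}$-mass. For $x$ in the $i$-th cell put

$$\psi(x)=\frac12\int_{b_{i-1}}^xf^{1/3}\cdot\int_x^{b_i}f^{1/3},$$

and define

$$G_k(f):=\int_{(a,b)}\psi^2f^{-1/3}\Big(\tfrac13\,dU'+\tfrac29\,U'^2\,dx\Big). \tag{3}$$

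This vanishes only when $f$ is uniform.

**Theorem 1.** *There is an absolute constant $A$ such that, for every log-concave density $f$ on $\mathbb R$ and every $k\ge1$,*

$$\frac19\,G_k(f)\;\le\;\frac{C^3}{12k^2}-\mathcal C(f,k)\;\le\;A\,G_k(f). \tag{4}$$

The left inequality replaces the last term of (2) by a nonpositive one, and it needs no support or boundary hypothesis. The right inequality shows that the new term has the correct size for each individual $f$ and $k$. We have not optimized the two constants.

The proof rests on an exact formula for the distortion of one cell, which does not need log-concavity. Assume for now that $C<\infty$, that $f$ is locally Lipschitz on $(a,b)$, and that $f'$ is locally of bounded variation there. Use the coordinate $s=\int_a^xf^{1/3}\in(0,C)$, write a dot for $d/ds$, and set

$$g(s)=f(x(s))^{1/3},\qquad y=-\dot g/g,\qquad dq=dy+y^2\,ds.$$

Thus $\dot x=1/g$ and $f\,dx=g^2ds$. If $f$ is $C^2$, then $w=1/g$ satisfies $\dot y+y^2=\ddot w/w$ and $\dot w=\frac12(w^2)'$, so

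$$dq=\tfrac12\,(f^{-2/3})''\,ds. \tag{5}$$

A cell $I=(r,t)\subseteq(0,C)$ has length $L=t-r$ and distortion

$$V(I)=\inf_c\int_I(x(s)-c)^2g(s)^2ds=\inf_{\tau\in I}\int_I\Big(\int_\tau^s\frac{g(s)}{g(\sigma)}\,d\sigma\Big)^2ds. \tag{6}$$

Then $\mathcal C(f,k)$ is the infimum of $\sum_iV(I_i)$ over partitions of $(0,C)$ into $k$ cells.

Call $I$ *interior* if $0<r<t<C$. For any $I$, the value $V(I)$ is the limit of $V(I')$ as interior cells $I'$ increase to $I$. This follows by monotone convergence from $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$, where $X'$ is an independent copy of $X$.

Multiplying $f$ by a constant multiplies $\mathcal C$, $C^3$ and $G_k$ by that constant. We may therefore drop the normalization $\int f=1$ when convenient.

**Proposition 1.** *For every interior cell $I$,*

$$V(I)=\max_\eta\left\{\int_I(2\eta-\dot\eta^2)\,ds-\int_I\eta^2\,dq\right\}, \tag{7}$$

*where $\eta$ ranges over Lipschitz functions vanishing at both ends of $I$. In particular, increasing $q$ on a cell cannot increase its distortion.*

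*Proof.* Let $c$ be the centroid of the cell and put $u=(x-c)g$. Then

$$V(I)=\int_Iu^2,\qquad \int_Iug=0,\qquad \dot u=1-yu. \tag{8}$$

Integration by parts gives $\int\eta=-\int u(\dot\eta-y\eta)$, and hence

$$\int_I\big(2\eta-(\dot\eta-y\eta)^2\big)=\int_Iu^2-\int_I(u+\dot\eta-y\eta)^2.$$

The last integral vanishes for $\eta(s)=-g(s)^{-1}\int_r^sug$, which is admissible by (8). A second integration by parts gives

$$\int_I\eta^2\,dq=\int_I(y^2\eta^2-2y\eta\dot\eta)\,ds, \tag{9}$$

so $\int(\dot\eta-y\eta)^2=\int\dot\eta^2+\int\eta^2dq$. This proves (7). The final assertion extends to all cells by taking limits. □

We also record the derivatives of $V$ at endpoints lying in $(0,C)$. Differentiating $V=\int x^2f-(\int xf)^2/\int f$ gives

$$\partial_tV(r,t)=u(t)^2,\qquad\partial_rV(r,t)=-u(r)^2. \tag{10}$$

We prove Theorem 1 in three steps.

**Step 1: Estimate one cell.** For log-concave $f$ we have $\dot g=-U'/3$. Hence $g$ is positive and concave in $s$. It follows that $y$ is nondecreasing and that, on any cell $I$,

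$$|y(s)|\le1/\operatorname{dist}(s,\partial I). \tag{11}$$

From $y=U'/(3g)$ we get $dq=g^{-1}(\frac13dU'+\frac29U'^2dx)\ge0$. Thus $G_k=\int\psi^2dq$.

**Lemma 1.** *Let $f$ be log-concave, let $I=(r,t)$ be any cell, and put $\psi_I(s)=\frac12(s-r)(t-s)$. Then*

$$\frac19\int_I\psi_I^2\,dq\;\le\;\frac{L^3}{12}-V(I)\;\le\;\int_I\psi_I^2\,dq,\qquad V(I)\ge\frac{L^3}{144}.$$

*Proof.* By monotone convergence we may assume $I$ is interior. We have $\ddot\psi_I=-1$ and $\int\psi_I=\int\dot\psi_I^2=L^3/12$. Substituting $\eta=\psi_I-\xi$ in (7) therefore gives

$$\frac{L^3}{12}-V(I)=\min_\xi\left\{\int_I\dot\xi^2\,ds+\int_I(\psi_I-\xi)^2\,dq\right\}.$$

The choice $\xi=0$ gives the upper bound.

By (11) and Hardy's inequality, $\int y^2\xi^2\le4\int\dot\xi^2$. Then (9) and Cauchy–Schwarz give $\int\xi^2dq\le8\int\dot\xi^2$. The lower bound now follows from the pointwise inequality $\xi^2/8+(\psi_I-\xi)^2\ge\psi_I^2/9$.

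Finally, (11) gives $|\dot\psi_I-y\psi_I|\le L$. Taking $\eta=\psi_I/12$ yields

$$V(I)\ge\int_I\big(2\eta-(\dot\eta-y\eta)^2\big)\ge\frac{L^3}{72}-\frac{L^3}{144}.\qquad\square$$

Summing the first inequality of Lemma 1 over the $k$ cells of length $C/k$ proves the left half of (4).

**Step 2: Penalize unequal cells.** For the right half we must control every partition. Scale $f$ so that $C=k$. Let $0=s_0<\dots<s_k=k$ be any partition, with cells $I_i$ of lengths $L_i$. Define

$$H(I)=V(I)-\frac L4+\frac16,\qquad\text{so that}\qquad\sum_iH(I_i)=\sum_iV(I_i)-\frac k{12}.$$

Call a cell *short* if $L\le24$. Lemma 1 gives

$$H(I)\ge\frac{(L-1)^2}{6}-\mathbf 1_{\{I\text{ short}\}}\int_I\psi_I^2\,dq. \tag{12}$$

For short cells this uses $\frac{L^3}{12}-\frac L4+\frac16=\frac1{12}(L-1)^2(L+2)$. For the other cells it uses $V(I)\ge L^3/144\ge L^2/6$. We write $E=\sum_i(L_i-1)^2$.

**Step 3: Compare with the equal partition.** Let $\rho(s)$ be the distance from $s$ to $\{s_0,\dots,s_k\}$. Put $\zeta(j)=\min(\frac12,\rho(j))$ for $j=0,\dots,k$, and interpolate linearly. Then $\zeta$ is $\frac12$-Lipschitz and $0\le\zeta(s)\le\frac12\min(1,s,k-s)$. We claim that

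$$\int_0^k\dot\zeta^2\le2E,\qquad\int_0^ky^2\zeta^2\le60\,G_k. \tag{13}$$

Suppose $\zeta(j+1)>\zeta(j)$. Then $\zeta(j)=|s_i-j|<\frac12$ for some $i<k$, and

$$\zeta(j+1)\le|s_{i+1}-j-1|\le\zeta(j)+|L_{i+1}-1|.$$

Different $j$ give different $i$, so the squares of the positive increments of $\zeta$ sum to at most $E$. By reflection, the same holds for the negative increments. This proves the first claim.

For the second claim, note that $\psi(s)=\frac12\|s\|(1-\|s\|)$, where $\|s\|$ is the distance to the nearest integer.

- For $t\le1$ we have $\int_0^t\psi^2\ge t^3/120$ and $\int_0^t\zeta^2\le t^3/12$.
- For $t\ge1$ we have $\int_0^t\psi^2\ge\lfloor t\rfloor/120\ge t/240$ and $\int_0^t\zeta^2\le t/4$.

So $\int\zeta^2\le60\int\psi^2$ over every interval $(0,t)$, and by reflection over every interval $(t,k)$. Since $y$ is monotone, each superlevel set of $y^2$ is a disjoint union of at most two such intervals. Integrating over the levels gives $\int y^2\zeta^2\le60\int y^2\psi^2\le60G_k$, where the last step uses $dy\ge0$.

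Now compare $s$ with its nearest integer $j$:

$$\min(\tfrac12,\rho(s))\le\zeta(j)+\|s\|\le\zeta(s)+\tfrac32\|s\|\le\zeta(s)+6\psi(s).$$

On a short cell, $\psi_I\le\min(72,12\rho)\le144\min(\frac12,\rho)$. Hence $\psi_I^2\le A_0(\zeta^2+\psi^2)$ there, with $A_0=37\cdot144^2$.

Identity (9) holds for $\zeta$ on all of $(0,k)$, because (11) makes the boundary terms vanish. So (13) gives, for every $\varepsilon>0$,

$$\int\zeta^2dq\le\varepsilon\int\dot\zeta^2+(1+\varepsilon^{-1})\int y^2\zeta^2\le2\varepsilon E+60(1+\varepsilon^{-1})G_k.$$

Take $\varepsilon=1/(12A_0)$ and sum (12). The terms in $E$ cancel, leaving

$$\sum_iV(I_i)-\frac k{12}\ge-A_0(61+720A_0)\,G_k.$$

The partition was arbitrary, so Theorem 1 follows. □

## 3 The Exact Boundary Term

Say that a log-concave $f$ has *index* $\nu$ at $a$ if $g(hs)/g(h)\to s^\nu$ as $h\downarrow0$, for every $s>0$. The index at $b$ is defined by reflection. Since $g$ is concave, $\nu\in[0,1]$ and the convergence is locally uniform. There are two basic examples.

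- If $f(x)\sim\ell(x-a)^\beta$ at a finite endpoint, the index is $\beta/(3+\beta)$.
- Gaussian and exponential tails have $s\dot g/g\to1$, so their index is $1$.

For $\nu\in[0,1]$ put $\lambda=\nu(\nu+1)$ and $P(z)=z^3-(1+\lambda)z$. Let $m_1=2+\nu$, and define $m_{n+1}>2+\nu$ by

$$\int_{m_{n+1}-1}^\infty\frac{dz}{P(z)-\lambda}=\int_{m_n+1}^\infty\frac{dz}{P(z)+\lambda}. \tag{14}$$

The largest root of $P-\lambda$ is $1+\nu$, so there is exactly one solution.

**Theorem 2.** *The limit $\delta(\nu)=\lim_n(m_n/2-n)$ exists and satisfies $\frac12\nu\le\delta(\nu)\le\frac{11}{18}\nu$. If $f$ is log-concave with indices $\nu_a$ and $\nu_b$ at its endpoints, then as $k\to\infty$,*

$$\mathcal C(f,k)=\frac{C^3}{12k^2}-\big(\delta(\nu_a)+\delta(\nu_b)\big)\frac{C^3}{6k^3}+o(k^{-3}). \tag{15}$$

Thus, when $f$ vanishes like a power $\beta>0$ at its endpoints, the true remainder in (2) is negative and of order $k^{-3}$. The exponent $\beta$ affects only its coefficient.

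We first solve the model $g(s)=s^\nu$. It corresponds to a power density, or to an exponential density when $\nu=1$, and it has $dq=\lambda s^{-2}ds$. Write $V_\nu$ and $H_\nu$ for its cell functionals.

**Lemma 2.** *In the model, the optimal distortion of $(0,t)$ with $n$ cells is $t^3/(3m_n^2)$. The sequence $m_n/2-n$ is nondecreasing, starts at $\nu/2$, and is at most $11\nu/18$.*

*Proof.* By (6), the optimal distortion is proportional to $t^3$. Take $t^3/(3m_n^2)$ as the definition of $m_n>0$. We show that these numbers satisfy the recursion.

Here $\dot u=1+\nu u/s$ and $\int_Is^\nu u=0$, by (8). Hence

$$\big[s^{\kappa-1}u\big]_r^t=\int_r^ts^{\kappa-1}ds\qquad\text{for }\kappa=1-\nu\text{ and }\kappa=2+\nu. \tag{16}$$

For $r=0$ the function $u$ is bounded, and the case $\kappa=2+\nu$ gives $u(t)=t/(2+\nu)$. So $m_1=2+\nu$ by (10).

Next, the function

$$\frac{r^3}{3m_n^2}+V_\nu(r,t)-\frac{t^3}{3m_{n+1}^2}$$

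is nonnegative. It vanishes at some $0<r<t$, because an additional level strictly lowers the distortion. Both partial derivatives vanish there, so (10) gives $u(r)=-r/m_n$ and $u(t)=t/m_{n+1}$. Inserting these values in (16) and solving for $t/r$ gives, for both values of $\kappa$,

$$\log\frac tr=\int_{m_n}^\infty\frac{dm}{m(m+\kappa)}+\int_{m_{n+1}}^\infty\frac{dm}{m(m-\kappa)}.$$

Subtracting the two equations yields

$$\int_{m_n}^\infty\frac{dm}{m(m+1-\nu)(m+2+\nu)}=\int_{m_{n+1}}^\infty\frac{dm}{m(m-1+\nu)(m-2-\nu)}.$$

The substitutions $m=z-1$ on the left and $m=z+1$ on the right turn this into (14).

Comparing the integrands in (14) gives $m_{n+1}\ge m_n+2$, so $m_n\ge2n+\nu$. For an upper bound, put $\varepsilon_n=2\lambda/(3m_n(m_n+2))$. For $z\ge m_n+1$ we have $P'(z)\ge3m_n(m_n+2)$, and so $P(z+\varepsilon_n)-\lambda\ge P(z)+\lambda$. Therefore $m_{n+1}\le m_n+2+\varepsilon_n$. Finally,

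$$\sum_{n\ge1}\varepsilon_n\le\frac{2\lambda}3\sum_{n\ge1}\frac1{(2n+\nu)(2n+2+\nu)}=\frac{\lambda}{3(2+\nu)}\le\frac{2\nu}9.\qquad\square$$

*Proof of Theorem 2.* The assertions about $\delta$ follow from Lemma 2. The lemma also shows that the minimum of $\sum H_\nu$, over all $t$ and all $n$-cell partitions of $(0,t)$, is

$$\min_{t}\Big(\frac{t^3}{3m_n^2}-\frac t4+\frac n6\Big)=-\frac16\Big(\frac{m_n}2-n\Big)\ge-\frac{\delta(\nu)}6. \tag{17}$$

For each $k$, scale $f$ so that $C=k$. We must show that $\inf\sum_iH(I_i)\to-(\delta(\nu_a)+\delta(\nu_b))/6$.

We first check that, for fixed $R$, we have $V\to V_{\nu_a}$ uniformly over cells in $(0,R)$. For cells in $(\varepsilon,R)$ this follows from the last expression in (6) and the definition of the index. When $k\ge2R$, concavity gives $g(s)\le2g(\sigma)$ for $s\le\sigma\le R$. By (6), deleting the part of a cell that lies in $(0,\varepsilon)$ then changes $V$ by at most $4R^2\varepsilon$. The same holds for $V_{\nu_a}$, and uniform convergence follows. The other endpoint is treated in the same way.

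*Upper bound.* Fix $n$, and place at each end the $n$ cells attaining (17) for the corresponding index. Divide the rest into $k-2n$ equal cells. These have length $L=1+O(1/k)$, so each has $H\le(L-1)^2(L+2)/12=O(k^{-2})$ by Lemma 1. Let $k\to\infty$ and then $n\to\infty$.

*Lower bound.* Fix $R>24$, let $k>2R$, and take any partition. The cells contained in $(0,R)$ partition an initial interval. If there are more than $3R/2$ of them, their total $H$ is nonnegative, since $V\ge0$. Otherwise, uniform convergence and (17) bound their total below by $-\delta(\nu_a)/6-o(1)$. The cells contained in $(k-R,k)$ are handled likewise.

Every remaining short cell lies in $J=(R-24,\,k-R+24)$. Applying (11) on $(0,k)$ gives

$$q(J)=\int_Jdy+\int_Jy^2ds\le\frac4{R-24}.$$

By (12), the remaining cells contribute at least $-4\cdot72^2/(R-24)$ in total. Let $k\to\infty$ and then $R\to\infty$. □

## 4 Beyond Log-Concavity

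The condition that $f^{-1/p}$ be convex holds for every $p>0$ when $f$ is log-concave, and it becomes weaker as $p$ decreases. It allows heavy tails and unbounded densities.

**Theorem 3.** *Let $p>0$, and let $f$ be a density with $f^{-1/p}$ convex on $(a,b)$ and $C<\infty$. Then for all $k\ge1$,*

$$\mathcal C(f,k)\le B_p\frac{C^3}{k^2},\qquad B_p=\begin{cases}(3-p)^2/27,&p\le3/2,\\[2pt]1/12,&p\ge3/2.\end{cases} \tag{18}$$

*No smaller constant is valid for all such $f$ at $k=1$. For each $p<3/2$, there is such an $f$ with $\mathcal C(f,k)>C^3/(12k^2)$ for every $k$.*

*Proof.* If $p\ge3/2$, then $f^{-2/3}$ is convex, and the uniform density attains $1/12$. So we may assume $p\le3/2$. Put $\theta=p/(3-p)\in(0,1]$, so that $B_p=1/(3(1+\theta)^2)$.

*The inequality.* By the equal partition, it suffices to prove $V(I)\le B_pL^3$ for interior cells. Let $w=1/g$ and $v=w^{1/\theta}$. Then $\dot v=(1-p/3)(f^{-1/p})'$, so $v$ is convex in $s$. Since $z\mapsto z^\theta$ is increasing and subadditive,

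$$w(r+\tau L)\le(1-\tau)^\theta w(r)+\tau^\theta w(t)\qquad(0\le\tau\le1).$$

Integrating, we obtain

$$|u(r)|w(r)+|u(t)|w(t)=x(t)-x(r)=\int_r^tw\le\frac{L}{1+\theta}\big(w(r)+w(t)\big).$$

Hence $\min(u(r)^2,u(t)^2)\le3B_pL^2$ on every interior cell.

Let $B>B_p$. Suppose $V(r,t)-B(t-r)^3$ had a positive maximum over $r\le t$ in some compact subinterval of $(0,C)$. At the maximum $r<t$, and moving either endpoint inward cannot increase the value. By (10), both $u(r)^2$ and $u(t)^2$ would be at least $3BL^2$, a contradiction. Letting $B\downarrow B_p$ proves (18).

*Sharpness.* Let $T=\frac{2-p}p\log\frac1\varepsilon$, and take $f=\varphi^{-p}$ with the convex function

$$\varphi(x)=\varepsilon e^{x/\varepsilon-1}\ \text{ on }(\varepsilon-T\varepsilon,\varepsilon],\qquad\varphi(x)=x\ \text{ on }[\varepsilon,1).$$

As $\varepsilon\to0$, the left piece shrinks to the point $0$. Its mass $(\varepsilon^{-1}-\varepsilon^{1-p})/p$ tends to infinity, while its $f^{1/3}$-mass is at most $3\varepsilon^{1/3}/p$. The first moment of the right piece stays bounded. So the centroid tends to $0$, and $C\to3/(3-p)$. By Fatou's lemma,

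$$\liminf\mathcal C(f,1)\ge\int_0^1x^{2-p}dx=\frac1{3-p}.$$

Thus $\mathcal C(f,1)/C^3\to B_p$.

*The threshold.* For $p<3/2$, take $f\propto x^{-p}$ on $(1,2)$. By (5), $q$ has a negative density. Choosing $\eta=\psi_I$ in (7), and taking limits for the end cells, gives $V(I)\ge L^3/12+\int_I\psi_I^2\,d|q|>L^3/12$ for every cell. An optimal partition therefore has distortion greater than $\sum_iL_i^3/12\ge C^3/(12k^2)$. □

## 5 Application to the Beta density

For $d\ge3$, a coordinate of a uniform point on the unit sphere of $\mathbb R^d$ has density

$$f_d(x)=K(1-x^2)^{(d-3)/2}\ \text{ on }(-1,1),\qquad K=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$

Here the remainder in (2) has order $k^{-18/(d+3)}$. Both endpoints have index $\frac{d-3}{d+3}$, so Theorem 2 gives, for fixed $d$,

$$\mathcal C(f_d,k)=\frac{C^3}{12k^2}-\delta\Big(\frac{d-3}{d+3}\Big)\frac{C^3}{3k^3}+o(k^{-3}).$$

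Comparison with the model also gives closed-form bounds at finite $k$.

**Corollary 1.** *Let $d\ge3$ and $\omega=(\sqrt5-1)/2$. Let $\omega_d\ge0$ solve $\omega_d(\omega_d+1)=\lambda_d:=\frac{(d-3)(2d-3)}{2d^2}$. Then*

$$\mathcal C(f_d,k)\le\frac{C^3}{12(k+\omega_d)^2}\quad(k\ge2),\qquad\quad d\,\mathcal C(f_d,k)\le\frac{\sqrt3\,\pi}{2(k+\omega)^2}\quad(k\ge1). \tag{19}$$

*Proof.* Put $\alpha=(d-3)/6$. For $d=3$ the density is uniform, and the first bound is an equality. For $d>3$, drop the factor $K$ and write $z=(4\alpha+1)x^2$. By (5), $dq=Q\,ds$ with

$$Q=2\alpha(1+z)(1-x^2)^{-2\alpha-2}.$$

Using $d/ds=(1-x^2)^{-\alpha}d/dx$, we find

$$\Big(\frac{d}{ds}Q^{-1/2}\Big)^2=\frac{(2\alpha+1)^2}{\alpha(4\alpha+1)}\cdot\frac{z(3+z)^2}{2(1+z)^3}\le\frac1{\lambda_d}.$$

Indeed, the first factor equals $1/\lambda_d$, and $2(1+z)^3-z(3+z)^2=(z-1)^2(z+2)\ge0$. Since $Q^{-1/2}$ vanishes at $s=0$, we get $Q\ge\lambda_d/s^2$. Proposition 1 and Lemma 2 then give

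$$V(0,L)\le V_{\omega_d}(0,L)=\frac{L^3}{3(2+\omega_d)^2},$$

and the same holds at the other end.

Put $h=C/(k+\omega_d)$. Use two end cells of length $(1+\omega_d/2)h$ and $k-2$ middle cells of length $h$. Each end cell costs at most $(1+\omega_d/2)h^3/12$, and each middle cell at most $h^3/12$. The total is at most $(k+\omega_d)h^3/12$, which is the first bound.

For the second bound, restore $K$, so that $C^3=K\big(\sqrt\pi\,\Gamma(\alpha+1)/\Gamma(\alpha+\frac32)\big)^3$. Watson's inequality [9] states that $\sqrt{t-1/4}\le\Gamma(t+\frac12)/\Gamma(t)\le\sqrt t$ for $t\ge\frac12$. With $D=d+\frac32$, it gives

$$\frac{dC^3}{12}\le\frac{\sqrt3\pi}2\cdot\frac{d\sqrt{d-1}}{D^{3/2}}\le\frac{\sqrt3\pi}2\Big(1-\frac5{4D}\Big)^2.$$

Since $\omega(\omega+1)=1$ and $\lambda_d\le1$, we have $\omega_d\ge\omega\lambda_d$. So for $k\ge2$,

$$\frac{k+\omega_d}{k+\omega}\ge1-\frac{1-\lambda_d}4=1-\frac{9(d-1)}{8d^2}\ge1-\frac5{4D},$$

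where the last step is equivalent to $2d^2-9d+27\ge0$. Combining these two estimates with the first bound proves the second bound for $k\ge2$. For $k=1$ we have $d\,\mathcal C(f_d,1)=1<\sqrt3\pi/(2(1+\omega)^2)$. □

The case $k=1$ also shows that the shift $\omega=0.618\ldots$ in (19) cannot be raised to $0.65$. The table compares the dimension-free bound with the Panter–Dite value and with Max's numerical optimum [10] for the standard Gaussian, which is the limit of the rescaled coordinate as $d\to\infty$.

| Bits | $k$ | $\sqrt3\pi/(2k^2)$ | Bound (19) | Gaussian optimum |
|---|---|---|---|---|
| 1 | 2 | 0.680 | 0.397 | 0.363 |
| 2 | 4 | 0.1700 | 0.1276 | 0.1175 |
| 3 | 8 | 0.0425 | 0.0366 | 0.0345 |
| 4 | 16 | 0.01063 | 0.00985 | 0.00950 |
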